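# Doubly Robust Knockoffs Inference with Local Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the model-X knockoff filter with Lasso statistics is doubly robust. Let $h\gtrsim\sqrt{(\log p)/n}$ bound the Hellinger error of the knockoff generator in one observation, and let $e$ bound the root mean square error of the regression fit. Under a sparse eigenvalue condition and a smoothness condition on the response noise, the false discovery rate (FDR) at nominal level $q$ is at most $q\exp\{C(\sqrt h\log p+he\sqrt{n\log p})\}$ plus a negligible term. The bound holds in finite samples for bounded features of arbitrary distribution, discrete or continuous, and for any generator trained on separate data. Earlier bounds of this generality require $h\ll n^{-1/2}$. The product term is sharp, including its logarithm. The proof couples one feature and its knockoff at a time, and uses the response noise to turn an approximate coupling of design matrices into an exact coupling of Lasso solutions. The same device gives finite-sample guarantees for generators learned in sample.

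## 1. Introduction

Knockoffs inference (Barber and Candès, 2015; Candès et al., 2018) selects features by comparing each with a synthetic control. In its model-X form it controls the FDR for any response, provided that the controls are generated from the true feature distribution. In applications they come from a fitted Gaussian model, hidden Markov model or neural network (Sesia et al., 2019; Romano et al., 2020). It is therefore important to know how accurate this fit must be.

Barber, Candès and Samworth (2020) gave a finite-sample answer for all distributions and all statistics. Their bound is useful only if the error of the generator in a single observation is $o(n^{-1/2})$, which typically calls for far more than $n$ additional feature vectors. Fan, Gao and Lv (2023) showed that much larger errors can be harmless. They coupled approximate knockoffs with perfect ones and proved asymptotic FDR control for debiased Lasso statistics in sparse linear and generalized linear models. Their couplings cover three families of feature distributions, and they left general distributions open.

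For a single conditional independence test, the explanation of such behavior is double robustness: the error in the feature model is multiplied by the error in the response model (Shah and Peters, 2020; Niu et al., 2024). Fan, Gao and Lv (2023, Section 6) suggested that this property may not be relevant to FDR control. We show that it governs the Lasso knockoff filter. In the notation of the abstract, our main result reads

$$\mathrm{FDR}\le q\exp\Big\{C\big(\sqrt h\,\log p+h\,e\,\sqrt{n\log p}\,\big)\Big\}+o(1).\tag{1}$$

To see what (1) gives, let $p$ be polynomial in $n$ and let $h=e=n^{-1/4}/\log n$. The Kullback–Leibler divergence in the bound of Barber, Candès and Samworth is then at least of order $\sqrt n/\log^2n$, while the exponent in (1) tends to zero. No condition is placed on signal strength or on the number of discoveries, and the dependence among features is restricted only through sparse eigenvalues.

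The obstacle to such a result is the threshold, which is a discontinuous function of all $p$ statistics. Showing that they move little under a coupling is not enough. We arrange that they do not move at all.

Our analysis has three layers, following the plan of Fan, Gao and Lv. The first (Section 2) shows that a perturbation of the design can be offset by a small shift of the response, so that the Lasso solution is unchanged. The second (Section 3) applies this to couplings that alter one feature and its knockoff, and obtains the product of errors. The third (Section 4) constructs such couplings for arbitrary feature distributions and shows that the product term cannot be improved. Section 5 treats in-sample estimation, Section 6 reviews related work, and Section 7 discusses limitations. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm. For a matrix $M$, let $M_l$ be its $l$th column and $M_N$ the submatrix with columns in $N$. Its Frobenius norm, operator norm and largest absolute entry are $\|M\|_F$, $\|M\|_{\rm op}$ and $\|M\|_{\max}$, and $\|M\|_{1,2}=\max_l\|M_l\|$. We fix $\kappa\ge1$ and $\gamma\in(0,1/2)$. Constants $C$ depend only on $\kappa$ and $\gamma$, and may change between lines.

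## 2. Preliminary results on exact coupling

### 2.1. Model setup and approximate knockoffs

We observe $n$ i.i.d. copies $(x_i,y_i)$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, collected in a matrix $\mathbf X$ and a vector $y$. The null features are $\mathcal H_0=\{j:Y\perp X_j\mid X_{-j}\}$, and $\mathcal H_1$ is the complement. Let $f_i=\mathbb E(y_i\mid x_i)$ and $\xi=y-f$. The procedure has three steps.

1) *Generating approximate knockoffs.* Draw $\widehat{\mathbf X}$, with rows $\hat x_i$, independently of $y$ given $\mathbf X$. Put $Z_i=(x_i,\hat x_i)$. For $z=(x,\hat x)$, let $S_jz$ be $z$ with the $j$th feature and its knockoff exchanged.

2) *Constructing knockoff statistics.* Let $\psi=(\psi_1,\dots,\psi_d)$ be a dictionary of distinct functions on $\mathbb R^{2p}$ that is closed under swaps. Thus $\psi(S_jz)=\Pi_j\psi(z)$ for a symmetric permutation matrix $\Pi_j$. Let $G_j$ be the set of indices moved by $\Pi_j$, and let $A$ have rows $\psi(Z_i)^T/\sqrt n$. For a fixed $\lambda>0$, let $\hat\beta=\hat\beta(A,y)$ be the minimum norm minimizer of

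$$\tfrac12\|y-A\beta\|^2+\lambda\|\beta\|_1.\tag{2}$$

Set $W=w(\hat\beta)\in\mathbb R^p$. Here $w$ is any Borel map such that $w(\Pi_j\beta)$ equals $w(\beta)$ with its $j$th sign reversed.

3) *Selecting features.* Select $\{j:W_j\ge T\}$, where $T$ is the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ satisfying

$$\frac{1+\#\{j:W_j\le-t\}}{\#\{j:W_j\ge t\}\vee1}\le q.\tag{3}$$

If there is no such $t$, then $T=\infty$.

The *ordinary Lasso* has $\psi(z)=z$ and $G_j=\{j,j+p\}$, and its usual statistic is $W_j=|\hat\beta_j|-|\hat\beta_{j+p}|$. Larger dictionaries allow transformations and interactions. The FDR is the expected fraction of selected features that are null, with $0/0=0$.

Fix $\alpha\in(0,1)$ and put $L=\log(10pd/\alpha)$.

**Condition 1 (Response noise).** There are $\tau$ and $0<\sigma\le\tau\wedge\lambda L^{-1/2}$ with the following property. Given $X=x$, the response has a positive $C^1$ density $\pi_x$ such that $\log\pi_x(t)+t^2/(2\sigma^2)$ is convex, and the centered response has moment generating function at most $\exp(\tau^2t^2/2)$.

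The noise may be non-Gaussian and heteroskedastic. Any conditionally sub-Gaussian response, including a binary one, satisfies Condition 1 after independent $N(0,\sigma^2)$ noise is added, and null features remain null. The convexity persists when $\sigma$ is decreased, so the requirement $\sigma\le\lambda L^{-1/2}$ excludes no value of $\lambda$. In our scaling the customary penalty is $\lambda\asymp\tau\sqrt L$.

### 2.2. Layer 1 analysis: exact coupling of Lasso solutions

For a design $A$ and response $y$, define the residual and the *near-active set*

$$r=y-A\hat\beta,\qquad N=\{l:|A_l^Tr|\ge(1-\gamma)\lambda\}.$$

Fix nonrandom $A,V\in\mathbb R^{n\times d}$, $\beta^0\in\mathbb R^d$ and $\eta>0$. Let $\mathcal G$ be the set of $y$ that satisfy two requirements. First, $\|A\|_{1,2}\le\kappa$, and $\kappa^{-1}\|v\|\le\|Av\|\le\kappa\|v\|$ for all $v$ supported on $N$. Second,

$$\|V(\hat\beta-\beta^0)\|+\|V_N^Tr\|+\|V^Tr\|_\infty+\sigma\sqrt L\,\big(\|V_N\|_F+\|V\|_{1,2}\big)\le\sigma\eta.\tag{4}$$

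**Theorem 1.** *Let $y$ have a positive $C^1$ density $\pi$ on $\mathbb R^n$ such that $\log\pi(y)+\|y\|^2/(2\sigma^2)$ is convex, where $\sigma\sqrt L\le\lambda$. There is a constant $C$ such that, if $\varepsilon=C\eta\sqrt L\le1$, then for every Borel $\phi:\mathbb R^d\to[0,1]$,*

$$\mathbb E\big[\phi(\hat\beta(A,y))\mathbf 1_{\mathcal G}(y)\big]\le\exp(\varepsilon)\,\mathbb E\,\phi\big(\hat\beta(A+V,\ y+V\beta^0)\big)+\exp(-L).$$

The theorem compares the laws of entire coefficient vectors, and $\phi$ need not be continuous. Neither $n$ nor $|N|$ appears in the constant. All randomness comes from $y$, which is why the features will need no density.

## 3. Layer 2 analysis: local coupling and double robustness

### 3.1. Characterization of the two errors

We first quantify the regression error. No model for $f$ is assumed to be correct.

**Condition 2 (Design and regression error).** There are $e_n>0$, $m\ge1$ and a vector $\beta^0$ with $s$ nonzero entries, all on terms that depend only on the original features in $\mathcal H_1$, with the following property. Put $s_*=1+ne_n^2/\lambda^2$. For some integer $K\ge27\kappa^4\gamma^{-2}s_*$, on an event $\mathcal E$ of probability at least $1-\alpha$:

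a) $\kappa^{-1}\|v\|\le\|Av\|\le\kappa\|v\|$ whenever $v$ has at most $K$ nonzero entries;

b) $\|f-A\beta^0\|+\lambda\sqrt s+\big\|(|A^T\xi|-(1-2\gamma)\lambda)_+\big\|\le\sqrt n\,e_n$, where the absolute value and positive part act entrywise;

c) $|N\cap G_j|\le m$ for all $j\in\mathcal H_0$.

Part a) is the sparse Riesz condition of Zhang and Huang (2008). For i.i.d. bounded or sub-Gaussian rows with well-conditioned second moments, it holds with $K$ of order $n$ up to logarithms (Rudelson and Zhou, 2013).

Part b) makes $e_n$ the usual oracle rate of the Lasso. Its last term vanishes with high probability if $(1-2\gamma)\lambda\ge\kappa\tau\sqrt{2L}$. Smaller penalties, at which many null features enter the fit, are also allowed. In an $s$-sparse linear model with the customary penalty, $e_n\asymp\tau\sqrt{sL/n}$ and $s_*\asymp s$. For arbitrary $f$ one may take $\beta^0=0$.

Part c) always holds with $m=\max_j|G_j|$, which is $2$ for the ordinary Lasso.

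We next quantify the error of the generator. Let $\Pi_j^\pm=(I\pm\Pi_j)/2$ and $U_j(z)=(x_{-j},\Pi_j^+\psi(z))$. This statistic is unchanged by $S_j$. For the ordinary Lasso it consists of the sum of the $j$th pair and all the other coordinates.

**Condition 3 (Local coupling).** For each $j\in\mathcal H_0$ there are random vectors $Z_i^{(j)}$ such that the pairs $(Z_i,Z_i^{(j)})$ are i.i.d., are jointly independent of $y$ given $\mathbf X$, and satisfy

$$Z_i^{(j)}\overset d=S_jZ_i,\qquad U_j(Z_i^{(j)})=U_j(Z_i).$$

If $A^{(j)}$ has rows $\psi(Z_i^{(j)})^T/\sqrt n$, then $\max_{j\in\mathcal H_0}\|A^{(j)}-A\|_{1,2}\le\Delta_n$ with probability at least $1-\alpha$.

This is the norm used by Fan, Gao and Lv (2023). The difference is that the data are coupled with their own swapped law, one pair at a time, and no perfect knockoffs are involved.

Let $B\in[1,\infty]$ be an almost sure bound on $\max_l|\psi_l(Z_1)|$. Define

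$$\bar\rho_n=\max_{j\in\mathcal H_0,\ l\le d}\Big\|\mathbb E\big[(\Pi_j^-\psi(Z_1))_l\mid U_j(Z_1)\big]\Big\|_{L^2}+B\sqrt{L/n},\qquad\rho_n=\bar\rho_n\wedge\Delta_n,$$

with $\bar\rho_n=\infty$ if $B=\infty$. Thus $\rho_n$ measures the asymmetry of a conditional mean.

### 3.2. The product bound

**Theorem 2.** *Assume Conditions 1–3. There is a constant $C$ such that, if*

$$\varepsilon=\frac{Cm}{\sigma}\Big(\tau\Delta_nL+\rho_n\,e_n\sqrt{nL}\Big)\le1,$$

*then $\mathrm{FDR}\le q\exp(\varepsilon)+3\alpha$.*

For bounded $m$ and $\tau/\sigma$, the coupling error $\Delta_n$ on its own only has to be $o(1/L)$. The factor $\sqrt n$ multiplies the product of the mean error and the regression error. For perfect knockoffs one can take $Z_i^{(j)}=Z_i$, so $\varepsilon=0$ however poor the regression fit is.

The two terms come from splitting the perturbation in (4) as $V^Tr=V^T\xi+V^T(f-A\hat\beta)$. The first part is centered noise, and the second is an inner product of two errors.

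## 4. Layer 3 analysis: construction of local couplings

### 4.1. Knockoffs for arbitrary feature distributions

In this section the generator acts independently on each row. It may have been trained on separate data, on which we condition. Let $\mu$ be the law of $Z_1$ and $\mu_j$ the law of $S_jZ_1$. Writing $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, put

$$h=\max_{j\in\mathcal H_0}H(\mu,\mu_j),\qquad h_n=h+\sqrt{L/n}.$$

**Proposition 1.** *If $B<\infty$, then Condition 3 holds with $\Delta_n=2B(2h+L/n)^{1/2}$, and $\bar\rho_n\le Bh_n$.*

*Moreover, let $P_j$ be the conditional law of $X_j$ given $X_{-j}$. Suppose that, for each null $j$, the generator would make $Z_1$ invariant in law under $S_j$ if $P_j$ were replaced by a working conditional law $Q_j$. Then*

$$h\le2\max_{j\in\mathcal H_0}\Big\{\mathbb E\,H^2\big(P_j(\cdot\mid X_{-j}),Q_j(\cdot\mid X_{-j})\big)\Big\}^{1/2}.$$

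The assumption in the second part follows from the pairwise exchangeability of Barber, Candès and Samworth (2020, Definition 1). Combining Proposition 1 with Theorem 2 gives our main result.

**Theorem 3 (Double robustness).** *Assume Conditions 1 and 2 and $B<\infty$. The feature distribution and the rowwise generator are otherwise arbitrary. There is a constant $C$ such that, if*

$$\varepsilon=\frac{CmB}{\sigma}\Big(\tau\sqrt{h_n}\,L+h_n\,e_n\sqrt{nL}\Big)\le1,\tag{5}$$

*then $\mathrm{FDR}\le q\exp(\varepsilon)+3\alpha$.*

Sub-Gaussian dictionaries are covered by clipping at $B\asymp\sqrt{\log(nd/\alpha)}$, which leaves $A$ unchanged with high probability.

We compare (5) with Barber, Candès and Samworth (2020). Their bound is $\min_{\varepsilon\ge0}\{q\exp(\varepsilon)+\mathbb P(\max_{j\in\mathcal H_0}\widehat{\mathrm{KL}}_j>\varepsilon)\}$, where $\widehat{\mathrm{KL}}_j$ is the log-likelihood ratio of $\mu^{\otimes n}$ to $\mu_j^{\otimes n}$. It tends to $q$ only if these measures merge in total variation, which forces $\sqrt n\,h\to0$. Theorem 3 multiplies this quantity by $e_n$.

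For example, take an $s$-sparse linear model with $m$, $B$ and $\tau/\sigma$ bounded. Then $\varepsilon\asymp(\sqrt{h_n}+h_n\sqrt s)L$. Suppose that each working conditional has $D$ parameters, fitted on $n_0\le n$ separate rows with $h^2\asymp DL/n_0$. It then suffices that

$$n_0\gg DL^3(s\vee L^2),$$

whereas $\sqrt n\,h\to0$ would need $n_0\gg nDL$. For bounded $D$, a vanishing fraction of the sample is enough to train the generator, even when $s$ is within logarithmic factors of $n$.

### 4.2. Sharpness of the product term

Fix $a\in(0,1/2)$. Let $p=\lfloor n^{a/2}\rfloor$, $\lambda=\sqrt{\log p}$ and $\lambda^{-1}\le t_n\le\lambda$. Let $X_1,X_2$ be independent uniform signs. Given these, let $X_3,\dots,X_p$ be independent signs with mean $n^{-a}X_1X_2$. Set

$$Y=b_nX_1X_2+N(0,1),\qquad b_n=\frac{t_n\,n^a}{\sqrt{n\log p}}.$$

The knockoffs are independent uniform signs, which is the exact construction for the uniform working distribution.

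**Theorem 4.** *For the ordinary Lasso with its usual statistic, Conditions 1 and 2 hold for large $n$ with $\alpha=1/p$, $e_n=2b_n$, and $\kappa,m,B,\tau,\sigma$ of order one. Also $h_n\asymp n^{-a}$, so that $h_ne_n\sqrt{nL}\asymp t_n$. Moreover:*

*i) If $t_n\to0$, then $\limsup\mathrm{FDR}\le q$.*

*ii) If $t_n\to\infty$, then $\mathrm{FDR}\to1$.*

*iii) If the product of the first two features and its three swaps are added to the dictionary, then $\limsup\mathrm{FDR}\le q$ for every such sequence $t_n$.*

Thus the product term in (5) is sharp, logarithm included, for every division of the exponent $1/2$ between the two errors. Parts ii) and iii) use the same data and the same knockoffs. A better regression model alone restores FDR control.

## 5. Robust knockoffs with in-sample estimation

Theorem 1 treats the design as fixed, so it also applies when the generator is trained on $\mathbf X$ itself. Our first result of this kind uses the coupling condition of Fan, Gao and Lv (2023, Condition 6).

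**Theorem 5.** *Assume Conditions 1 and 2. Let $\widetilde{\mathbf X}$ be a perfect knockoff matrix, with design $\widetilde A$, such that $(\widehat{\mathbf X},\widetilde{\mathbf X})$ is independent of $y$ given $\mathbf X$. Suppose that $\|\widetilde A-A\|_{1,2}\le\Delta_n$ with probability at least $1-\alpha$. Then the total variation distance between the laws of $\hat\beta(A,y)$ and $\hat\beta(\widetilde A,y)$ is at most*

$$\frac{C\sqrt{s_*}\,\Delta_n}{\sigma}\Big(\tau L+e_n\sqrt{nL}\Big)+3\alpha.$$

The FDR, the $k$-familywise error rate for any $k$, and the power of the two procedures therefore differ by at most this amount. In a sparse linear model the first term is of order $\Delta_nsL$.

When a Gaussian linear model is correct, the quality of the knockoffs can be read from the data.

**Theorem 6.** *Consider the ordinary Lasso under Condition 2. Suppose that $y=A\beta^0+\xi$, with $\xi\sim N(0,\tau^2I)$ independent of $A$, and let $\sigma=\tau\wedge\lambda L^{-1/2}$. Suppose that, with probability at least $1-\alpha$,*

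$$\max_j\|\Pi_jA^TA\Pi_j-A^TA\|_{\max}\le\delta_n.$$

*There is a constant $C$ such that, if $\varepsilon=C\delta_ns_*\lambda\sqrt L/\sigma\le1$, then $\mathrm{FDR}\le q\exp(\varepsilon)+3\alpha$.*

Here $\widehat{\mathbf X}$ may be any function of $\mathbf X$ and auxiliary randomness. For i.i.d. sub-Gaussian rows with swap-invariant second moments, $\delta_n\lesssim\sqrt{L/n}$. With the customary penalty, $sL^{3/2}\ll\sqrt n$ then suffices.

## 6. Connection with literature

Table 1 summarizes the closest results. Those of Fan, Gao and Lv concern other statistics, so they are not special cases of ours. They are asymptotic, and they require a diverging number of strong signals and sparse dependence among the features. Fan, Gao, Lv and Xu (2025) extend that asymptotic approach to moment-matched Gaussian knockoffs.

**Table 1.** Requirements for vanishing FDR inflation, up to logarithms and regularity conditions.

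| Result | Statistic | Response | Requirement |
|---|---|---|---|
| Barber, Candès and Samworth | any | any | $\sqrt n\,h\to0$ |
| Fan, Gao and Lv, Theorem 2 | marginal correlation | nonparametric | $\sqrt n\,\Delta_n\to0$ |
| Fan, Gao and Lv, Theorem 3 | debiased Lasso | sparse linear | $s\Delta_n\to0$ and $s\ll\sqrt n$ |
| Theorem 3 here | Lasso | nonparametric | $h\to0$ and $\sqrt n\,he_n\to0$ |

Double robustness is known for individual conditional independence tests (Shah and Peters, 2020; Li and Liu, 2023; Niu et al., 2024; Chakraborty et al., 2024). Those results do not control the joint law of the knockoff statistics. The confounding in Theorem 4 is modeled on the counterexample of Niu et al. (2024, Section 3).

Reyero-Lobo et al. (2026) obtain a product rate for the loss differences in their semi-knockoffs method and conjecture the corresponding error control. Huang and Janson (2020) obtain exact control in parametric families by changing the generator. To our knowledge, Theorem 3 is the first bound on the FDR of the model-X filter in terms of a product of errors.

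Several ingredients of the proofs have earlier sources.

- Lemma 1 is the leave-one-out argument of Barber, Candès and Samworth (2020).
- Lemma 2 is a standard oracle inequality in the style of Zhang and Huang (2008), with the block decomposition of Candès, Romberg and Tao (2006).
- Changes of variables through optimality conditions appear in Chaudhuri et al. (2011), Zhou (2014) and Tian Harris et al. (2016).
- Controlling a change of measure by the Frobenius norm of a Jacobian goes back to Ramer (1974); see also Bellec and Zhang (2021).
- The coupling in Proposition 1 is a Metropolis step, a device used for knockoff sampling by Bates et al. (2021).

The main new ingredient is the shift constructed in Section A.1. It preserves the whole Lasso solution and has a Jacobian whose size does not depend on the dimension.

## 7. Discussions

For Lasso statistics, the accuracy needed from a knockoff generator is set by how well the response is fitted. The results have three limitations. The penalty is fixed or chosen from separate data, so cross-validation on the same sample is not covered. The loss is quadratic, and a discrete response needs added noise. Theorem 3 requires a generator trained on separate rows, and our in-sample results assume more. We also do not claim that the term $\sqrt{h_n}L$ or the factor $m$ in (5) is optimal.

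## Appendix A. Proofs of Theorems 1–6 and Proposition 1

### A.1. Proof of Theorem 1

Write $A'=A+V$. We use three standard facts (Tibshirani and Taylor, 2012). A vector $\beta$ minimizes (2) if and only if $A^T(y-A\beta)\in\lambda\partial\|\beta\|_1$. All minimizers have the same residual. This residual is the projection of $y$ onto the convex set $\{r:\|A^Tr\|_\infty\le\lambda\}$, so both $r(y)$ and $y-r(y)$ are 1-Lipschitz.

Since $L\ge1$ and $C$ is at our disposal, we may assume that $\eta$ is smaller than any given constant depending on $\kappa$ and $\gamma$.

**Step 1: construction of the shift.** Let $\theta(t)$ equal $0$ for $|t|\le(1-\gamma/2)\lambda$, equal $1$ for $|t|\ge(1-\gamma/4)\lambda$, and be linear in $|t|$ in between. As functions of $y$, define

$$z=A^Tr,\qquad g=V^Tr,\qquad\Theta=\mathrm{diag}(\theta(z_l)),\qquad\Gamma=I+\Theta(A'^TA'-I)\Theta,$$

$$v=\Gamma^{-1}\Theta g,\qquad u=V(\hat\beta-\beta^0)-A'\Theta v.$$

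We check that $u$ is defined near $\mathcal G$. Fix $y_0\in\mathcal G$, let $N=N(y_0)$, and let $\mathcal B$ be the open ball about $y_0$ of radius $R=\gamma\sigma\sqrt L/(4\kappa)$.

On $\mathcal B$ each $z_l$ changes by at most $\kappa R\le\gamma\lambda/4$. Hence $|z_l|<(1-3\gamma/4)\lambda$ for $l\notin N$, and both $\Theta$ and $\hat\beta$ vanish outside $N$. As $A\hat\beta=y-r$, the map $\hat\beta$ is $\kappa$-Lipschitz on $\mathcal B$.

By (4) and the smallness of $\eta$, the singular values of $A'_N$ lie in $[1/(2\kappa),2\kappa]$, and $\|A'\|_{1,2}\le2\kappa$. For every $x\in\mathbb R^d$ we therefore have, on $\mathcal B$,

$$x^T\Gamma x=\|A'\Theta x\|^2+\|x\|^2-\|\Theta x\|^2\ge\|x\|^2/(4\kappa^2).$$

Thus $\|\Gamma^{-1}\|_{\rm op}\le4\kappa^2$, and $v$ is supported on $N$.

**Step 2: size of the shift.** On $\mathcal B$, inequality (4) gives $\|g_N\|\le\sigma\eta+R\|V_N\|_F\le2\sigma\eta$. Hence $\|v\|\le8\kappa^2\sigma\eta$.

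All the functions above are Lipschitz on $\mathcal B$. Let $J$ be the Jacobian of $(\theta(z_l))_{l\in N}$, so that $\|J\|_{\rm op}\le4\kappa/(\gamma\lambda)$ almost everywhere. Restrict $\Gamma,\Theta,g,v$ to the coordinates in $N$ and put $M=A_N'^TA'_N-I$. Differentiating $\Gamma v=\Theta g$ and the definition of $u$ gives

$$\Gamma\,Dv=\Theta V_N^T\,Dr+\{\mathrm{diag}(g-M\Theta v)-\Theta M\,\mathrm{diag}(v)\}J,$$

$$Du=V_N\,D\hat\beta_N-A'_N\{\mathrm{diag}(v)J+\Theta\,Dv\}.$$

We have $\|\mathrm{diag}(x)\|_F=\|x\|$, and $\|M_1M_2M_3\|_F\le\|M_1\|_{\rm op}\|M_2\|_F\|M_3\|_{\rm op}$ for any matrices. It follows that $\|Du\|_F\le C(\|V_N\|_F+\sigma\eta/\lambda)$. Since $\sigma/\lambda\le L^{-1/2}$, there is a constant $C_1$ such that

$$\|u(y_0)\|\le C_1\sigma\eta,\qquad\|Du\|_F\le C_1\eta/\sqrt L\quad\text{a.e. on }\mathcal B.\tag{A.1}$$

In particular, $u$ has Lipschitz constant at most $C_1\eta/\sqrt L$ on $\mathcal B$.

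**Step 3: the shift preserves the solution.** For $y\in\mathcal G$,

$$y+u+V\beta^0=A'\hat\beta+r',\qquad r'=r-A'\Theta v.$$

Put $z'=A'^Tr'=z+g-A'^TA'\Theta v$.

If $\theta(z_l)=1$, the $l$th row of $\Gamma v=\Theta g$ reads $(A'^TA'\Theta v)_l=g_l$, so $z'_l=z_l$. Otherwise $|z_l|<(1-\gamma/4)\lambda$ and $\hat\beta_l=0$. In that case $|z_l'-z_l|\le\sigma\eta+4\kappa^2\|v\|<\gamma\lambda/4$, so $|z'_l|<\lambda$.

Thus $\hat\beta$ satisfies the optimality conditions of the perturbed problem. Every solution of that problem is supported on $\{l:|z'_l|=\lambda\}\subseteq N$, and $A'_N$ is injective. Therefore

$$\hat\beta\big(A',\ y+u(y)+V\beta^0\big)=\hat\beta(A,y),\qquad y\in\mathcal G.\tag{A.2}$$

**Step 4: the shift nearly preserves the law of $y$.** Let $c=\gamma/(16\kappa C_1)$ and $t_0=c\sqrt L/\eta$, so that $t_0\ge1$.

For $|t|\le t_0$, the map $y\mapsto y+tu(y)$ is injective on $\mathcal G$. Indeed, by (A.1), two points with the same image are at distance at most $2t_0C_1\sigma\eta<R$. On the ball of radius $R$ about either point, $tu$ has Lipschitz constant at most $cC_1<1/2$. So the points coincide.

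The power series of the logarithm shows that $\log\det(I+E)\ge\mathrm{tr}\,E-\|E\|_F^2$ when $\|E\|_{\rm op}\le1/2$. The convexity assumption gives

$$\log\pi(y+x)\ge\log\pi(y)+x^T\nabla\log\pi(y)-\|x\|^2/(2\sigma^2).$$

Put $\Lambda=u^T\nabla\log\pi+\mathrm{tr}\,Du$. By (A.1), almost everywhere on $\mathcal G$,

$$\pi(y+tu)\det(I+t\,Du)\ge\pi(y)\exp(t\Lambda-2C_1^2\eta^2t^2).$$

We apply the change of variables formula for injective, locally Lipschitz maps. For Borel $F\ge0$ and $|t|\le t_0$, it yields

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,F(y+tu)\exp(t\Lambda-2C_1^2\eta^2t^2)\big]\le\mathbb EF(y).\tag{A.3}$$

Taking $F=1$ and $t=-t_0$ gives $\mathbb E[\mathbf 1_{\mathcal G}\exp(-t_0\Lambda)]\le\exp(L)$. By Markov's inequality, the event $\mathcal G\cap\{\Lambda<-2L/t_0\}$ has probability at most $\exp(-L)$.

Now take $t=1$ and $F(y)=\phi(\hat\beta(A',y+V\beta^0))$ in (A.3), and use (A.2). On the rest of $\mathcal G$, the exponent in (A.3) is at least $-2\eta\sqrt L/c-2C_1^2\eta^2\ge-C\eta\sqrt L$. This proves the theorem. ∎

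### A.2. Proof of Theorem 2

The proof rests on three lemmas, which are proved in Appendix B.

**Lemma 1.** *Suppose that for each $j\in\mathcal H_0$ there is an event $E_j$ such that, for all Borel $\phi:\mathbb R^d\to[0,1]$,*

$$\mathbb E[\phi(\hat\beta)\mathbf 1_{E_j}]\le\exp(\varepsilon)\,\mathbb E\phi(\Pi_j\hat\beta)+\exp(-L).$$

*Then $\mathrm{FDR}\le q\exp(\varepsilon)+p\exp(-L)+\mathbb P(\bigcup_jE_j^c)$.*

**Lemma 2.** *On $\mathcal E$, let $\tilde\beta$ minimize (2) over a linear subspace containing $\beta^0$, and let $\tilde r$ be its residual. Then*

$$\|f-A\tilde\beta\|\le2\kappa\sqrt n\,e_n,\qquad\#\{l:|A_l^T\tilde r|\ge(1-\gamma)\lambda\}\le9\kappa^4\gamma^{-2}s_*\le K/3.$$

*Moreover, $|N|+s\le Cs_*$ and $\|\hat\beta-\beta^0\|_1\le C\sqrt{s_*n}\,e_n$.*

**Lemma 3.** *For $j\in\mathcal H_0$, let $\beta^\circ$ be the minimum norm minimizer of (2) subject to $\Pi_j\beta=\beta$. Let $a=\Pi_j^-A^T(y-A\beta^\circ)$. On $\mathcal E$,*

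$$\|A(\hat\beta-\beta^\circ)\|\le\kappa\sqrt{2m}\,\|a\|_\infty,\qquad\|\Pi_j^-\hat\beta\|_1\le2m\kappa^2\|a\|_\infty.$$

We also use the Chernoff bound for independent $[0,1]$-valued variables $I_i$:

$$\mathbb P\Big(\sum_iI_i\ge2\sum_i\mathbb EI_i+L\Big)\le\exp(-L).\tag{A.4}$$

Since $\varepsilon\le1$, we may assume $0<\Delta_n\le1$; the case $\Delta_n=0$ follows by a limit. Fix $j\in\mathcal H_0$ and let $V=A^{(j)}-A$. Condition 3 gives $V\Pi_j^+=0$. Hence $V=V\Pi_j^-$, the columns of $V$ outside $G_j$ vanish, and $V\beta^0=0$.

Because $j$ is null, the law of $y_i$ given $(Z_i,Z_i^{(j)})$ depends only on $x_{i,-j}$, which the two vectors share. Therefore

$$(A^{(j)},y)\overset d=(A\Pi_j,y),\qquad\text{so that}\qquad\hat\beta(A^{(j)},y)\overset d=\Pi_j\hat\beta.\tag{A.5}$$

**The product of errors.** Let $\mathcal U$ be the $\sigma$-field generated by $y$ and $U_j(Z_1),\dots,U_j(Z_n)$. The fit $A\beta^\circ$ is a function of $(A\Pi_j^+,y)$, and $f_i$ is a function of $x_{i,-j}$. Thus $b=f-A\beta^\circ$ is $\mathcal U$-measurable.

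Given $\mathcal U$, the pairs $(Z_i,Z_i^{(j)})$ are independent, and the law of each depends only on $U_j(Z_i)$. Let $\omega_{il}$ be the conditional mean of $(\Pi_j^-\psi(Z_i))_l$. By Condition 3, the conditional mean of $(\Pi_j^-\psi(Z_i^{(j)}))_l$ is $-\omega_{il}$.

Suppose $B<\infty$, and let $M$ be either $A\Pi_j^-$ or $A^{(j)}\Pi_j^-$. Apply Hoeffding's inequality given $\mathcal U$, and then (A.4) to $\omega_{il}^2/B^2$. We obtain

$$|M_l^Tb|\le\Big\{\Big(n^{-1}\sum_i\omega_{il}^2\Big)^{1/2}+B\sqrt{2L/n}\Big\}\|b\|\le3\bar\rho_n\|b\|.\tag{A.6}$$

This holds for both choices of $M$ outside an event of probability $5\exp(-L)$. If $B=\infty$, we do not need (A.6).

By Condition 1, outside an event of probability $4\exp(-L)$,

$$|A_l^T\xi|\le\tau\sqrt{2L}\,\|A_l\|,\qquad|V_l^T\xi|\le\tau\sqrt{2L}\,\|V_l\|.\tag{A.7}$$

Let $\mathcal E'$ be the intersection of $\mathcal E$, the event in Condition 3, and the events (A.6) and (A.7) for all null $j$ and all $l$. Its complement has probability at most $2\alpha+9pd\exp(-L)=2.9\alpha$.

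**Verification of (4).** Work on $\mathcal E'$ and put $\zeta=\tau\Delta_n\sqrt L+\rho_n\sqrt n\,e_n$. Lemma 2 gives $\|b\|\le2\kappa\sqrt n\,e_n$ and $|N|\le K$. In particular, the first requirement in the definition of $\mathcal G$ holds.

Since $V=A^{(j)}\Pi_j^--A\Pi_j^-$, (A.6) and the Cauchy–Schwarz inequality give

$$\|V^Tb\|_\infty\le(6\bar\rho_n\wedge\Delta_n)\|b\|\le C\zeta.$$

Similarly, $a=\Pi_j^-A^T(\xi+b)$ satisfies

$$\Delta_n\|a\|_\infty\le\Delta_n\big\{\kappa\tau\sqrt{2L}+(3\bar\rho_n\wedge\kappa)\|b\|\big\}\le C\zeta.$$

Now $r=\xi+b-A(\hat\beta-\beta^\circ)$. By (A.7) and Lemma 3,

$$\|V^Tr\|_\infty\le C\sqrt m\,\zeta,\qquad\|V\hat\beta\|\le\Delta_n\|\Pi_j^-\hat\beta\|_1\le Cm\zeta.$$

At most $m$ columns of $V_N$ are nonzero. Hence $\|V_N^Tr\|\le Cm\zeta$ and $\|V_N\|_F\le\sqrt m\,\Delta_n$. As $\sigma\le\tau$, inequality (4) holds with $\sigma\eta=Cm\zeta$.

Let $E_j=\{y\in\mathcal G\}$ for these $A,V,\beta^0,\eta$. We have shown that $\mathcal E'\subseteq E_j$. Apply Theorem 1 conditionally on $(Z_i,Z_i^{(j)})_{i\le n}$, take expectations, and use (A.5). This gives the hypothesis of Lemma 1. Since $p\exp(-L)\le\alpha/10$, the theorem follows. ∎

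### A.3. Proofs of Proposition 1 and Theorem 3

Fix a null $j$. The measure $\nu=\mu+\mu_j$ is invariant under $S_j$. Let $\varrho=d\mu/d\nu$, so that $d\mu_j/d\nu=\varrho\circ S_j=1-\varrho$.

Independently for each row, set $Z_i^{(j)}=Z_i$ with probability $1\wedge\{\varrho(S_jZ_i)/\varrho(Z_i)\}$. Otherwise set $Z_i^{(j)}=S_jZ_i$. The retained mass is $\mu\wedge\mu_j$, and $S_j$ carries the remaining mass $(\mu-\mu_j)_+$ to $(\mu_j-\mu)_+$. So $Z_i^{(j)}\sim\mu_j$, and $U_j$ is preserved.

A row is swapped with probability $\mathrm{TV}(\mu,\mu_j)\le h$. By (A.4), with probability at least $1-\alpha$, at most $2nh+L$ rows are swapped for every null $j$. Each entry in such a row of $A$ changes by at most $2B/\sqrt n$. This gives the stated $\Delta_n$.

Next let $k=(\Pi_j^-\psi)_l$, so that $k\circ S_j=-k$ and $|k|\le B$ almost everywhere. For every bounded $S_j$-invariant function $F$,

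$$\int kF\,d\mu=\tfrac12\int kF(2\varrho-1)\,d\nu=\int kF(2\varrho-1)\,d\mu.$$

The last equality holds because the integrand is invariant. Thus $\mathbb E[k\mid U_j]=\mathbb E[k(2\varrho-1)\mid U_j]$. Also,

$$\int(2\varrho-1)^2\,d\mu=\tfrac12\int(\varrho-\varrho\circ S_j)^2\,d\nu\le H^2(\mu,\mu_j),$$

since $(\sqrt\varrho+\sqrt{1-\varrho})^2\le2$. Jensen's inequality now gives $\bar\rho_n\le Bh_n$.

Finally, let $\mu'$ be the law of $Z_1$ when $P_j$ is replaced by $Q_j$. It is $S_j$-invariant, so $H(\mu,\mu_j)\le2H(\mu,\mu')$. The laws $\mu$ and $\mu'$ share the marginal of $X_{-j}$ and the generator. Hence $H^2(\mu,\mu')=\mathbb EH^2(P_j,Q_j)$. This proves the proposition.

For Theorem 3, (5) implies $h_n\le1$. Then $\Delta_n\le2B\sqrt{3h_n}$ and $\rho_n\le Bh_n$, and Theorem 2 applies. ∎

### A.4. Proof of Theorem 4

The null features are $3,\dots,p$. Given $X_1$ and $X_2$, the two unequal values of a null pair $(X_j,\widehat X_j)$ have probabilities $(1\pm n^{-a})/4$. Hence $h_n\asymp h\asymp n^{-a}$.

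For either dictionary, the columns of $A$ have norm one and distinct terms have expected product at most $n^{-a}$ in absolute value. By Hoeffding's inequality, with probability at least $1-\alpha/2$,

$$\chi:=d\,\|A^TA-I\|_{\max}=O(n^{-a/2}).$$

So Condition 2a) holds with $\kappa=2$ and any $K$. Also $\|A^T\xi\|\le\sqrt{2dL}$ with probability at least $1-\alpha/2$. We may take $\gamma=1/4$, $m=2$, $B=\tau=1$ and $\sigma=\lambda/\sqrt L\asymp1$.

For the ordinary Lasso take $\beta^0=0$. Since $\|f\|=\sqrt n\,b_n\ge\sqrt{2dL}$ for large $n$, we may take $e_n=2b_n$. Theorem 3 then gives i).

The enlarged dictionary represents $f$ with $s=1$, so we may take $\sqrt n\,e_n=\lambda+\sqrt{2dL}$. Then $h_ne_n\sqrt{nL}=O(n^{-3a/4}\log n)$, and Theorem 3 gives iii).

For ii), let $u=A^Ty$ and condition on $y$ and the first two columns of $\mathbf X$. The entries of $u$ for null features and for knockoffs are then independent. Their variances are $1+O_p(n^{-c})$ for some $c>0$. Their means are $t_n/\lambda+O_p(n^{-a})$ for null features and $0$ for knockoffs. Also $u_1,u_2=O_p(1)$, so Hoeffding's inequality gives $\|u\|_\infty=O_p(\lambda)$.

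By the optimality conditions, $\hat\beta_l$ is obtained by soft thresholding $u_l-\sum_{k\ne l}A_l^TA_k\hat\beta_k$ at $\lambda$. The sum is at most $\chi\|\hat\beta\|_\infty$ in absolute value. It follows that $\|\hat\beta\|_\infty\le2\|u\|_\infty$ once $\chi\le1/2$. With probability tending to one, we therefore have, for all $l$,

$$|u_l|>\lambda+\lambda^{-2}\ \Longrightarrow\ \hat\beta_l\ne0,\qquad|u_l|<\lambda-\lambda^{-2}\ \Longrightarrow\ \hat\beta_l=0.$$

Let $\bar\Phi$ be the standard normal tail function and $\pi_0=\bar\Phi(\lambda)\asymp p^{-1/2}/\lambda$. The conditional Berry–Esseen error for these entries of $u$ is $O_p(n^{-1/2})=o_p(\pi_0)$. Consequently, a knockoff entry has $|u_l|\ge\lambda-\lambda^{-2}$ with conditional probability $(2+o_p(1))\pi_0$. A null entry has $u_l>\lambda+\lambda^{-2}$ with conditional probability

$$(1+o_p(1))\,\bar\Phi(\lambda-t_n/\lambda)\ge(1+o_p(1))\exp(t_n-\tfrac12)\,\pi_0.$$

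Since $p\pi_0\to\infty$, Chebyshev's inequality applies to both counts. With probability tending to one, at most $3p\pi_0$ knockoff coefficients are nonzero, and at least $\frac12\exp(t_n-\frac12)p\pi_0$ null coefficients are nonzero.

If $t_n\to\infty$, then (3) holds at the smallest nonzero $|W_j|$, and every positive statistic is selected. The number selected diverges, and at most two of them are nonnull. Hence $\mathrm{FDR}\to1$. ∎

### A.5. Proof of Theorem 5

Let $V=\widetilde A-A$. The support of $\beta^0$ involves no knockoffs, so $V\beta^0=0$. Work on the intersection of $\mathcal E$, $\{\|V\|_{1,2}\le\Delta_n\}$ and the events (A.7) for all $l$. Its complement has probability at most $2.4\alpha$. By Lemma 2,

$$\|V^Tr\|_\infty\le C\Delta_n(\tau\sqrt L+\sqrt n\,e_n),\qquad\|V(\hat\beta-\beta^0)\|\le C\Delta_n\sqrt{s_*n}\,e_n.$$

Since $|N|\le Cs_*$, inequality (4) holds with $\sigma\eta=C\sqrt{s_*}\,\Delta_n(\tau\sqrt L+\sqrt n\,e_n)$.

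If $\varepsilon=C\eta\sqrt L>1$, there is nothing to prove. Otherwise, apply Theorem 1 given $(\mathbf X,\widehat{\mathbf X},\widetilde{\mathbf X})$. For every Borel set $E$,

$$\mathbb P\{\hat\beta(A,y)\in E\}\le\exp(\varepsilon)\,\mathbb P\{\hat\beta(\widetilde A,y)\in E\}+3\alpha.$$

Multiplying by $\exp(-\varepsilon)\ge1-\varepsilon$ bounds the total variation distance by $\varepsilon+3\alpha$. ∎

### A.6. Proof of Theorem 6

Fix a null $j$. Let $v$ be the unit vector in the direction of $A_j-A_{j+p}$, or zero if these columns agree. Put $O=I-2vv^T$ and $A'=OA\Pi_j$. The columns of $A\Pi_j^-$ are multiples of $v$, so

$$V=A'-A=(O-I)A\Pi_j^+=-2vc^T,\qquad c=\Pi_j^+A^Tv.$$

Given $A$, the vector $Oy=A'\beta^0+O\xi$ has the law of $y+V\beta^0$. Also $\hat\beta(A',Oy)=\Pi_j\hat\beta$. Hence $\hat\beta(A',y+V\beta^0)\overset d=\Pi_j\hat\beta$.

Work on $\mathcal E$ and the event in the theorem. There $\|A_j-A_{j+p}\|\ge1/\kappa$, so $\|c\|_\infty\le\kappa\delta_n$ and $|v^Tr|\le2\kappa\lambda$. Lemma 2 gives $\|\hat\beta-\beta^0\|_1\le C\lambda s_*$ and $|N|\le Cs_*$. Since $\sigma\sqrt L\le\lambda$, each term on the left of (4) is at most $C\delta_n\lambda s_*$. Theorem 1, applied given $A$, and Lemma 1 complete the proof. ∎

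## Appendix B. Proofs of the key lemmas

### B.1. Proof of Lemma 1

Define

$$\phi_j(W)=\frac{\mathbf 1\{W_j\ge T(W)\}}{1+\#\{k:W_k\le-T(W)\}}.$$

By (3), the false discovery proportion is at most $q\sum_{j\in\mathcal H_0}\phi_j(W)$. Let $W^{(j)}$ be $W$ with its $j$th sign reversed. In view of the hypothesis, it suffices to prove that $\sum_j\phi_j(W^{(j)})\le1$ for every $W$.

Suppose that $\phi_j(W^{(j)})>0$. Then $W_j<0$ and $T(W^{(j)})\le|W_j|$. For $0<t\le|W_j|$, criterion (3) for $W^{(j)}$ reads

$$\#\{k:W_k\le-t\}\le q\,\big(1+\#\{k:W_k\ge t\}\big),$$

which does not involve $j$. So $T(W^{(j)})=t^*$, the smallest nonzero $|W_k|$ satisfying this inequality. Every such $j$ belongs to $\{k:W_k\le-t^*\}$ and contributes the reciprocal of the size of this set. The sum is therefore at most one. ∎

### B.2. Proof of Lemma 2

Put $E=\sqrt n\,e_n$, $g=f-A\beta^0$ and $\delta=\tilde\beta-\beta^0$. Let $\zeta$ be the last term on the left of Condition 2b). Optimality along the segment from $\tilde\beta$ to $\beta^0$ gives

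$$\delta^TA^T\tilde r\ge\lambda(\|\tilde\beta\|_1-\|\beta^0\|_1)\ge\lambda\|\delta\|_1-2\lambda\sqrt s\,\|\delta\|.$$

We have $\tilde r=g+\xi-A\delta$ and $\delta^TA^T\xi\le(1-2\gamma)\lambda\|\delta\|_1+\zeta\|\delta\|$. Therefore

$$\|A\delta\|^2+2\gamma\lambda\|\delta\|_1\le\|g\|\,\|A\delta\|+(2\lambda\sqrt s+\zeta)\|\delta\|.\tag{B.1}$$

Split $\delta$ into blocks of $K$ coordinates in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|\delta\|_1/\sqrt K$. Condition 2a) then gives

$$\|\delta\|\le\kappa\|A\delta\|+2\kappa^2\|\delta\|_1/\sqrt K.$$

Insert this in (B.1). Since $4\kappa^2E/\sqrt K\le2\gamma\lambda$, the $\ell_1$ term is absorbed by the left side. Hence $\|A\delta\|\le\|g\|+\kappa(2\lambda\sqrt s+\zeta)$, and $\|f-A\tilde\beta\|\le2\kappa E$.

If $|A_l^T\tilde r|\ge(1-\gamma)\lambda$, then

$$\gamma\lambda\le|A_l^T(f-A\tilde\beta)|+(|A_l^T\xi|-(1-2\gamma)\lambda)_+.$$

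Taking Euclidean norms over any $t\le K$ such indices gives $\gamma\lambda\sqrt t\le3\kappa^2E$. So $t\le9\kappa^4\gamma^{-2}s_*\le K/3$. In particular there cannot be $K$ such indices, and the bound applies to their total number.

Finally, $s\le s_*$ by Condition 2b). Thus $\hat\beta-\beta^0$ has at most $|N|+s\le K\wedge Cs_*$ nonzero entries. Its Euclidean norm is at most $\kappa\|A(\hat\beta-\beta^0)\|\le3\kappa^2E$, and the $\ell_1$ bound follows. ∎

### B.3. Proof of Lemma 3

Let $r^\circ=y-A\beta^\circ$. Optimality on the subspace gives a vector $g\in\lambda\partial\|\beta^\circ\|_1$ with $\Pi_j^+A^Tr^\circ=\Pi_j^+g$. This subdifferential is convex and invariant under $\Pi_j$. Hence

$$A^Tr^\circ-a=\Pi_j^+A^Tr^\circ\in\lambda\partial\|\beta^\circ\|_1.\tag{B.2}$$

If $\beta_l^\circ\ne0$, then (B.2) shows that $|A_k^Tr^\circ|\ge\lambda$, where $k$ is either $l$ or its partner under $\Pi_j$. Since $\Pi_j\beta^0=\beta^0$, Lemma 2 applies. It shows that $\beta^\circ$ has at most $2K/3$ nonzero entries and that $\hat\beta$ has at most $K/3$. So $\delta=\hat\beta-\beta^\circ$ satisfies $\|\delta\|\le\kappa\|A\delta\|$.

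The vector $\Pi_j^-\hat\beta=\Pi_j^-\delta$ has at most $2m$ nonzero entries, by Condition 2c). Therefore

$$\|\Pi_j^-\hat\beta\|_1\le\sqrt{2m}\,\|\delta\|\le\kappa\sqrt{2m}\,\|A\delta\|.$$

Monotonicity of the subdifferential and (B.2) give $(A^Tr-A^Tr^\circ+a)^T\delta\ge0$. Since $r-r^\circ=-A\delta$,

$$\|A\delta\|^2\le a^T\delta=a^T\Pi_j^-\hat\beta\le\|a\|_\infty\|\Pi_j^-\hat\beta\|_1.$$

The last two displays imply both claims. ∎
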